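# Capacitated Sum-Of-Radii Clustering: Polynomial-Time Approximation with $(1+\epsilon)k$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacitated sum of radii clustering asks for at most $k$ balls of minimum total radius in a metric space, together with an assignment of points to balls that respects the capacities of the centers. The published constant approximations for general metrics take time exponential in $k$. We show that polynomial time suffices, with no capacity violated, if $\epsilon k$ extra balls may be used.

Our main algorithm handles uniform capacities when every point may be a center, and arbitrary capacities when centers may be reused. It is randomized, and it returns at most $(1+\epsilon)k$ balls whose cost is $O(\log(2/\epsilon))$ times the optimum for $k$ balls. For arbitrary hard capacities, we give a deterministic $O(\epsilon^{-3})$-approximation with at most $(1+\epsilon)k$ balls, up to $\epsilon k$ of which may repeat a center. We do not obtain a constant approximation with only $k$ balls.

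**Keywords and phrases** Sum-of-radii Clustering, Capacitated Clustering, Bi-criteria Approximation

## 1 Introduction

Clustering divides a data set into a few groups of similar items. When similarity is given by a metric, each group is usually represented by a center, and a clustering is judged by the distances from points to their centers. The $k$-center objective takes the largest of these distances, and the $k$-median objective adds them all. This paper concerns a third objective, the *sum of radii*: cover the points with at most $k$ balls whose radii have the least sum.

Without further constraints, this problem is now well understood. Charikar and Panigrahy [7] gave the first constant approximation, and Buchem et al. [4] reached the ratio $3+\epsilon$. Grandoni, Gupta and Yadav [12] recently gave a polynomial-time approximation scheme. Much less is known in polynomial time once the balls have capacities.

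### 1.1 Capacitated Clustering

The input is a finite metric space containing a set $P$ of $n$ *clients* and a set $F$ of *facilities*, together with an integer $k$. Each facility $f$ has an integer capacity $U_f\ge1$. A *ball* $b=(f_b,r_b)$ has a center $f_b\in F$, a radius $r_b$, and capacity $U_b:=U_{f_b}$. We write $3b$ for the ball $(f_b,3r_b)$.

A multiset of balls *serves* $P$ if each client can be assigned to a ball containing it so that no ball $b$ receives more than $U_b$ clients. We want at most $k$ balls that serve $P$ and have minimum total radius. With *hard* capacities, the centers must be distinct. With *soft* capacities, they may repeat. The *uniform problem* is the case of hard capacities in which $F=P$ and all capacities equal some $U$.

Inamdar and Varadarajan [13] introduced the uniform problem and gave a 28-approximation in time $2^{O(k^2)}n^{O(1)}$. They asked whether a constant approximation is possible in polynomial time.

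One obstacle is the standard linear programming (LP) relaxation. Take $g$ distant groups, each consisting of $U+1$ nearby points. The relaxation serves them cheaply with $g(1+1/U)$ balls, while any cheap integral solution needs $2g$. So its gap is unbounded even if almost $2k$ balls are allowed.

#### Related Work

Later work on the problem in general metrics has concentrated on fixed parameter tractable (FPT) algorithms with parameter $k$. The ratio was improved, and non-uniform capacities were handled, by Bandyapadhyay, Lochet and Saurabh [3], Jaiswal, Kumar and Yadav [15], Filtser and Gadekar [11], and Dai and Li [8]. Feng et al. [10] then determined the best deterministic FPT ratios, assuming FPT $\ne$ W[1]. These are 2 for the uniform problem and 3 for arbitrary capacities. We know of no published polynomial-time constant approximation that respects the capacities and uses $(1+\epsilon)k$ balls.

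The closest results in spirit are those of Li for capacitated $k$-median with $(1+\epsilon)k$ facilities. He obtained the ratio $\exp(O(1/\epsilon^2))$ for uniform capacities [17]. For arbitrary capacities he obtained $O(\epsilon^{-2}\log(1/\epsilon))$, provided a facility may be opened twice [18]. Capacitated $k$-center has constant approximations without any violation [2, 16].

### 1.2 Our Results and Techniques

Our main result covers the uniform problem and arbitrary soft capacities (Theorem 13 and Corollary 14). For every $\epsilon\in(0,1]$, a randomized polynomial-time algorithm returns at most $(1+\epsilon)k$ balls that serve $P$. With high probability, their cost is $O(\log(2/\epsilon))$ times the optimum for $k$ balls. The polynomial does not depend on $\epsilon$. For these two models, the result gives:

- a constant ratio with $(1+\epsilon)k$ balls, for every fixed $\epsilon$;
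- the ratio $O(\log\log k)$ with $k+k/\log k$ balls;
- the ratio $O(\log k)$ with $k$ balls.

This falls short of a full answer to the question of [13], which asks for a constant ratio with $k$ balls.

The algorithm starts from a rough solution with $O(k)$ balls, which defines a measure on the clients. It then partitions the clients at random into *cells*, at a scale that varies from place to place so that each cell has measure $\mathrm{poly}(1/\epsilon)$. Inside a cell, a tree embedding has distortion only $O(\log(2/\epsilon))$, and dynamic programming counts balls exactly.

Many optimal clusters may be cut by the partition. We show that they can all be served by copies of only $O(\epsilon k)$ distinct balls. The number of copies of these balls can therefore be treated as fractional. Choosing the balls becomes a facility location problem, which we solve without loss after tripling the radii.

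Several ingredients come from earlier work:

- The facility location routine is the dual ascent of Jain and Vazirani [14], with penalties as in [6] and the pruning order of [7].
- The partition is a variable-scale version of that of Călinescu, Karloff and Rabani [5], analyzed along the lines of [9, 20].
- Tree embeddings were combined with dynamic programming for capacitated $k$-median in [1].
- Combining two Lagrangian solutions by a knapsack argument follows [12, 19].

#### Sum of Radii with Hard Capacities

We begin with a simpler, deterministic algorithm for arbitrary hard capacities (Theorem 7). Its ratio is $O(\epsilon^{-3})$. It uses at most $(1+\epsilon)k$ balls, and their centers are distinct once at most $\epsilon k$ of the balls are deleted. As in [2, 16], it moves capacity around within the components of a threshold graph.

This algorithm also works for the $\ell_\alpha$ norm of the radii, for any fixed integer $\alpha\ge1$. In contrast, it is noted in [13] that for $\alpha>1$, the sum of $\alpha$-th powers is hard to approximate within $o(\log n)$ using $k$ balls.

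## 2 Sum of Radii with Hard Capacities

In this section, the cost of a multiset of balls is $(\sum_b r_b^\alpha)^{1/\alpha}$. Let OPT be the least cost of at most $k$ balls with distinct centers that serve $P$. Throughout the paper we assume that the instance is feasible and that $k\le n$. We also assume $\mathrm{OPT}>0$, since $\mathrm{OPT}=0$ only when $P\subseteq F$ and $k=n$.

We first describe a subroutine used by both of our algorithms.

▶ **Lemma 1.** *Suppose we are given a family of balls, each with an opening cost $o_b\ge0$ and a price $\kappa_b\ge0$. Suppose we are also given a family of nonempty sets of clients, called demands, each with a penalty $\pi_j\in[0,\infty]$. Let $x,y,z\ge0$ satisfy $y_{jb}\le x_b$ and $z_j+\sum_{b\supseteq j}y_{jb}\ge1$, with $z_j=0$ if $\pi_j=\infty$. In polynomial time, without knowing $x,y,z$, we can find a subfamily $S$ of the balls with*
$$\sum_{b\in S}o_b+\sum_j\min\Big(\pi_j,\ \min_{b\in S:\,j\subseteq 3b}\kappa_b\Big)\ \le\ \sum_b o_bx_b+\sum_{j,b}\kappa_by_{jb}+\sum_j\pi_jz_j .$$

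**Proof.** Give each demand a value $v_j$, which equals the current time until $j$ is frozen. A ball $b$ becomes *tight* at the first time $\tau_b$ at which $\sum_{j\subseteq b}(v_j-\kappa_b)^+=o_b$. A demand $j$ is frozen as soon as $v_j=\pi_j$, or $v_j\ge\kappa_b$ for some tight ball $b\supseteq j$. In the second case we call $b$ the *witness* of $j$.

At the end, $v_j\le\pi_j$ for all $j$ and $\sum_{j\subseteq b}(v_j-\kappa_b)^+\le o_b$ for all $b$. Multiplying the covering constraint of $j$ by $v_j$ and summing shows that $\sum_jv_j$ is at most the right-hand side.

Say that $j$ *pays* $b$ if $j\subseteq b$ and $v_j>\kappa_b$. Scan the tight balls in non-increasing order of radius. Add a ball to $S$ unless it shares a payer with a ball already in $S$.

Each demand pays at most one ball of $S$. If $j$ pays $b\in S$, then $v_j=(v_j-\kappa_b)+\kappa_b$ covers both its share of $o_b$ and its own term on the left-hand side. It remains to show that the term of any other demand $j$ is at most $v_j$.

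This is clear if $v_j=\pi_j$ or if the witness $b$ of $j$ is in $S$. Otherwise, $b$ shares a payer $j'$ with some $b'\in S$ that has $r_{b'}\ge r_b$. Then $j\subseteq b\subseteq 3b'$. The demand $j'$ is frozen by time $\max(\tau_b,\kappa_b)$, and $v_{j'}>\kappa_b$, so $v_{j'}\le\tau_b$. Hence $\kappa_{b'}<v_{j'}\le\tau_b\le v_j$. ◀

▶ **Corollary 2.** *Let each ball of a given family have a weight $\omega_b\ge0$. Let $x,y\ge0$ satisfy $y_{pb}\le x_b$ and $\sum_{b\ni p}y_{pb}\ge1$ for all $p\in P_0\subseteq P$. In polynomial time we can find a multiset of balls from the family whose triples serve $P_0$, with total weight at most $\sum_b\omega_b\big(x_b+\sum_py_{pb}/U_b\big)$.*

**Proof.** Apply Lemma 1 with singleton demands, infinite penalties, $o_b=\omega_b$ and $\kappa_b=\omega_b/U_b$. Send each client to the ball $b\in S$ of least price whose triple contains it. If $b$ receives $\ell$ clients, take $\lceil \ell/U_b\rceil\le1+\ell/U_b$ copies of it. ◀

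### Preprocessing

We guess a power of two $u$ with $\mathrm{OPT}\le k^{1/\alpha}u<2\,\mathrm{OPT}$. We may assume that every optimal radius is the distance from its center to a client. If $r$ is the largest optimal radius, then $r/k\le u<2r$, so there are polynomially many candidates for $u$. We try them all and return the cheapest output that serves $P$ within the required bounds on the number of balls. From now on, $u$ is the correct guess.

▶ **Lemma 3.** *In polynomial time we can find a multiset $\mathcal A$ of balls that serves $P$ and satisfies $\sum_{a\in\mathcal A}\big((r_a/3)^\alpha+u^\alpha\big)\le4ku^\alpha$. The same holds if OPT is the optimum for soft capacities.*

**Proof.** Apply Corollary 2 to all balls $(f,d(f,p))$, with weights $\omega_b=r_b^\alpha+u^\alpha$. An optimal solution gives $x,y$ of value at most $2(\mathrm{OPT}^\alpha+ku^\alpha)\le4ku^\alpha$. ◀

We call $\mathcal A$ the *rough solution*. Its centers may repeat. Fix an assignment of the clients to it, discard empty balls, and let $a(p)$ be the ball of client $p$. Note that $|\mathcal A|\le4k$, and that for any $\tau\ge1$ at most $4k/\tau$ rough balls have radius more than $3\tau u$.

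Let $t=\lceil14/\epsilon\rceil$, $\Delta=3t^2u$ and $R=20t\Delta$. We *set aside* the rough balls of radius more than $\Delta$, of which there are at most $4k/t^2$. They go into the output, and their clients are removed from the instance.

Form a graph on the remaining rough balls by joining two of them if their centers are within distance $4\Delta$. We divide its vertices into *blocks*.

- A component with fewer than $t$ vertices is a *small* block.
- In any other component, choose a maximal set of vertices that are pairwise more than $2t$ hops apart. Let each vertex join a nearest chosen vertex. The resulting groups are the *large* blocks.

A client $p$ belongs to the block of $a(p)$. Each facility within distance $2\Delta$ of some rough center picks one such rough ball as its *home*, and belongs to the block of its home.

▶ **Observation 4.**
1. *There are at most $4k/t$ large blocks.*
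2. *If a facility $f$ is within distance $\Delta$ of a client $p$, then $f$ has a home, and this home lies in the component of $a(p)$.*
3. *Any two clients of a block are within distance $R$. Each facility of a block is within distance $R$ of every client of the block, and of every client that is within distance $\Delta$ of some facility of the block.*

**Proof.** A large block contains all vertices within $t$ hops of its chosen vertex, so it has at least $t$ vertices. This gives item 1. For item 2, we have $d(f,f_{a(p)})\le2\Delta$, so $f$ has a home, which is equal or adjacent to $a(p)$. Finally, the rough centers of a block are within $16t\Delta$ of each other. So each distance in item 3 is at most $16t\Delta+5\Delta\le R$. ◀

### Algorithm

In each small block, list the facilities $f_1,f_2,\dots$ by non-increasing capacity, and list the clients in any order. Cut the list of clients into consecutive *batches* of sizes $U_{f_1},U_{f_2},\dots$. The last batch may be incomplete. If the facilities run out, some clients at the end of the list are in no batch. The first client of a batch is its *leader*.

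For every facility $f$ and every distance $r>\Delta$ from $f$ to a client, define the *far ball* $b=(f,r+R)$, with weight $\omega_b=r^\alpha$. Our LP has the following nonnegative variables:

- $x_b$ for each far ball $b$, and $y_{pb}\le x_b$ for each client $p$ in $b$;
- $w_{pf}$ for each client $p$ of a large block and each facility $f$ with $d(p,f)\le\Delta$.

Write $h_p=\sum_by_{pb}$ and $\mu_f=\sum_pw_{pf}/U_f$. The constraints are:

1. $\sum_b\omega_b\big(x_b+\sum_py_{pb}/U_b\big)\le2ku^\alpha$.
2. $h_p+\sum_fw_{pf}=1$ for each client $p$ of a large block, and $\mu_f\le1$ for each facility $f$.
3. In each small block, $h_p$ is at most 1, is non-decreasing along the list, and equals 1 for clients in no batch.
4. $\sum_{\text{leaders }p}(1-h_p)+\sum_f\mu_f\le k$.

▶ **Lemma 5.** *This LP is feasible.*

**Proof.** Call an optimal ball *short* if its radius is at most $\Delta$, and *long* otherwise. Set $x_b=1$ for the far ball of each long ball. For clients of large blocks, let $y$ and $w$ record the optimal assignment. By Observation 4, each short ball serves clients of only one component.

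Consider a small block whose clients are served by $j$ short balls and some long balls. The centers of these short balls are distinct facilities of the block, so they serve at most $U_{f_1}+\dots+U_{f_j}$ clients. If a long ball serves any client of the block, then its far ball contains all of them.

We can therefore assign the clients that come after the first $j$ batches to these far balls, without exceeding the optimal loads. Let $y$ record this assignment. At most $j$ leaders of the block have $h_p=0$, and its other leaders have $h_p=1$.

Constraints 2–4 now hold. Constraint 1 holds because its left-hand side is at most $2\,\mathrm{OPT}^\alpha$. ◀

**Algorithm 1** HardSoR$(u,t)$.

1. Compute the rough solution, set aside its balls of radius more than $\Delta$, and solve the LP.
2. Call $p$ *far* if $h_p\ge1/t$. Serve the far clients by applying Corollary 2 to the far balls.
3. In each small block, open $f_i$ with radius $R$ if batch $i$ has a leader that is not far.
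4. In each large block $G$, let $m_G=\sum_{f\in G}\mu_f$. Open the $\lceil m_G\rceil$ facilities of $G$ of largest capacity, and $\lceil m_G/(t-1)\rceil$ further copies of the largest one. All these balls have radius $R$.

▶ **Lemma 6.** *The balls opened in steps 3 and 4 serve all remaining clients that are not far.*

**Proof.** In a small block, the clients that are not far form a prefix of the list. Each of them lies in a batch whose leader is not far, and is served by the facility of that batch.

Now consider a large block $G$. Since $\mu_f\le1$, its $\lceil m_G\rceil$ largest facilities have total capacity at least $\sum_{f\in G}\mu_fU_f$. The further copies add at least a $1/(t-1)$ fraction of this sum. So the opened capacity in $G$ is at least $\frac t{t-1}\sum_{f\in G}\sum_pw_{pf}$.

Let each client $p$ of a large block that is not far send the fraction $w_{pf}/(1-h_p)\le\frac t{t-1}w_{pf}$ to the block of $f$. By Observation 4, this block is large, and every ball opened in it contains $p$. No block receives more than its opened capacity. This is a fractional assignment, so an integral one exists by flow integrality. ◀

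▶ **Theorem 7.** *Fix an integer $\alpha\ge1$. For arbitrary hard capacities and any $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm returns at most $(1+\epsilon)k$ balls that serve $P$. The $\ell_\alpha$ norm of their radii is $O(\epsilon^{-3})\cdot\mathrm{OPT}$. Their centers are distinct after at most $\epsilon k$ of the balls are deleted.*

**Proof.** The vectors $tx,ty$ satisfy the hypothesis of Corollary 2 for the far clients. Step 2 therefore chooses far balls of total weight at most $2tku^\alpha$. Each has weight more than $t^2u^\alpha$, so there are at most $2k/t$ of them. A tripled far ball has radius $3(r+R)\le63tr$. Hence these balls cost $O(t^2)k^{1/\alpha}u$.

Each ball opened in step 3 contributes more than $(t-1)/t$ to constraint 4. Step 4 opens at most $\frac t{t-1}m_G+2$ balls in block $G$. Together, the two steps open at most $\frac t{t-1}k+8k/t\le2k$ balls of radius $R$, which cost $O(t^3)k^{1/\alpha}u$. The set-aside balls cost $O(k^{1/\alpha}u)$ by Lemma 3. The total cost is thus $O(t^3)\cdot\mathrm{OPT}$.

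The number of balls is at most
$$k+\frac k{t-1}+\frac{8k}t+\frac{2k}t+\frac{4k}{t^2}\ \le\ k+\frac{14k}t\ \le\ (1+\epsilon)k .$$
Finally, delete the set-aside balls, the balls of step 2, and the further copies of step 4. These number at most $4k/t^2+2k/t+k/(t-1)+4k/t\le\epsilon k$. The remaining centers are distinct, because each facility belongs to at most one block. ◀

## 3 Uniform and Soft Capacitated Sum of Radii

### Problem Definition

In this section, capacities are soft and arbitrary, and the cost is the sum of the radii. OPT denotes the optimum for $k$ balls. We guess $u$ as before, now with $\alpha=1$, so that $\mathrm{OPT}\le ku<2\,\mathrm{OPT}$. The uniform problem is treated at the end of the section.

### Notation

Let $t\ge4$ be an integer, to be chosen later. Put
$$L=\lceil\log_2t\rceil,\qquad M=t^2,\qquad \Lambda=t^2u,\qquad \gamma=tLu .$$
All constants hidden by $O(\cdot)$ are absolute.

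Compute the rough solution, whose total radius is at most $12ku$. Set aside its balls of radius more than $3tu$, of which there are at most $4k/t$. From now on, $P$ is the set of remaining clients, and $B(p,\rho)$ is the set of clients in $P$ within distance $\rho$ of $p$.

Choose one *representative* client in each remaining rough ball. Define a measure on $P$ by $\nu(p)=1/U_{a(p)}$, adding 1 if $p$ is a representative. Then $\nu(p)\le2$ and $\nu(P)\le8k$.

We first modify the optimal solution so that each cluster lies near a noticeable amount of measure.

▶ **Lemma 8.** *There is a partition of $P$ into at most $k$ clusters with the following properties. Each cluster $C$ lies in a ball $(f_C,r_C)$ with $U_{f_C}\ge|C|$ and $r_C\ge u$. It contains a client $p_C$ with $\nu(B(p_C,2r_C))\ge1/t$. Moreover, $\sum_Cr_C=O(ku)$.*

**Proof.** Start from the nonempty optimal clusters restricted to $P$, and add $u$ to every radius. Call a cluster $C$ *light* if it has no suitable client $p_C$. Then $\nu(C)<1/t$. Also, every $q\in C$ has $r_{a(q)}>r_C$, since otherwise $B(q,2r_C)$ would contain a representative.

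Attach each light cluster $C$ to a ball $a$ of largest radius among the balls $a(q)$, $q\in C$. Every $q\in C$ is then within distance $3r_a$ of $f_a$, and $f_{a(q)}$ is within distance $4r_a$ of $f_a$.

Suppose $n_a\ge1$ light clusters are attached to $a$. Let $g$ be a facility of largest capacity within distance $4r_a$ of $f_a$. Each client $q$ of these clusters has $\nu(q)\ge1/U_g$, so there are at most $U_gn_a/t$ such clients. Regroup them into at most $\lceil n_a/t\rceil\le n_a$ clusters, each with the ball $(g,7r_a)$. Every client of a new cluster is within distance $4r_a$ of the representative of $a$, so any of them can serve as $p_C$.

The new clusters cost at most $\sum_a7r_a(1+n_a/t)\le84ku+7(3tu)k/t=O(ku)$. ◀

### Cells

For $p\in P$, let $s(p)$ be the least $\rho$ with $\nu(B(p,\rho))\ge M$, or $\Lambda$ if that is smaller or no such $\rho$ exists. The function $s$ is positive, since $\nu(p)<M$. It also has these properties:

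- $|s(p)-s(q)|\le d(p,q)$;
- $\nu(B(p,\rho))<M$ whenever $\rho<s(p)$;
- $\nu(B(p,s(p)))\ge M$ whenever $s(p)<\Lambda$.

Choose $\beta$ uniformly from $[1/8,1/4]$. Independently, order the clients by repeatedly drawing a remaining client with probability proportional to $\nu$. In any fixed set of clients, the first one in this order is then distributed in proportion to $\nu$.

For $0\le i\le2L$, say that a client $c$ *captures* $q$ at level $i$ if $d(q,c)\le\beta2^{-i}s(c)$. Every client captures itself. The level-$i$ *label* of $q$ is the first client that captures it at level $i$. A level-$i$ *node* is a maximal set of clients whose labels agree at each of the levels $0,\dots,i$. The nodes form a forest under inclusion. The level-0 nodes are called *cells*.

If $c$ captures $q$, then $s(c)\le s(q)+s(c)/4$, so $s(c)\le\frac43s(q)$. Hence a level-$i$ node $X$ satisfies
$$\operatorname{diam}(X)\le\tfrac23\,2^{-i}s(q)\quad\text{for every }q\in X. \tag{1}$$
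In particular, every cell $Q$ has $\nu(Q)<M$ and diameter at most $\Lambda$.

▶ **Lemma 9.** *Let $p\in C\subseteq B(p,\rho)$, and suppose $\sigma:=2^{-i}s(p)\ge32\rho$. The probability that the clients of $C$ receive more than one label at level $i$ is at most*
$$\frac{32\rho}{\sigma}\,\ln\frac{\nu(B(p,\sigma/2))}{\nu(B(p,\sigma/32))}.$$

**Proof.** Let $\tau=2\rho/\sigma\le1/16$. Define $\xi(c)=d(p,c)/(2^{-i}s(c))$ and $N(x)=\nu(\{c:\xi(c)\le x\})$.

Suppose $c$ captures some client of $C$. Then $d(p,c)\le s(p)/32+s(c)/4$. By the Lipschitz property, $s(c)\ge s(p)/2$, and hence $\rho\le\tau2^{-i}s(c)$. We draw two conclusions:

- If $c$ captures a client of $C$, then $\xi(c)\le\beta+\tau$.
- If $\xi(c)\le\beta-\tau$, then $c$ captures $p$. The bound on $\rho$ then shows that $c$ captures all of $C$.

So $C$ receives a single label if the first client with $\xi\le\beta+\tau$ has $\xi\le\beta-\tau$. Given $\beta$, this fails with probability
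$$1-\frac{N(\beta-\tau)}{N(\beta+\tau)}\ \le\ \ln N(\beta+\tau)-\ln N(\beta-\tau).$$
The average of the right-hand side over $\beta$ is
$$8\Big(\int_{1/4-\tau}^{1/4+\tau}\ln N-\int_{1/8-\tau}^{1/8+\tau}\ln N\Big)\ \le\ 16\tau\ln\frac{N(5/16)}{N(1/16)}.$$

If $\xi(c)\le5/16$, then $d(p,c)\le\frac5{16}(\sigma+d(p,c))$, so $d(p,c)<\sigma/2$. If $d(p,c)\le\sigma/32$, then $s(c)\ge\frac{31}{32}s(p)$, so $\xi(c)\le1/31$. Thus $N(5/16)\le\nu(B(p,\sigma/2))$ and $N(1/16)\ge\nu(B(p,\sigma/32))$. ◀

A *local ball* for a node $X$ is a ball that contains $X$ and is used only for clients of $X$, within its capacity. A *shared ball* may receive any number of clients from cells that it contains entirely. Later it will be replaced by enough copies to hold them. The next lemma is the main structural step.

▶ **Lemma 10.** *There is an absolute integer constant $c_0\ge1$ such that the following holds with probability at least $1/2$, where $D=c_0Lku$. The clients can be assigned to local balls and to a set $S^*$ of shared balls, with $\ell_b$ clients assigned to $b\in S^*$, so that*
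$$\#\{\text{local balls}\}+\sum_{b\in S^*}\frac{\ell_b}{U_b}\le k$$
*and*
$$\sum_{\text{local }b}r_b+\sum_{b\in S^*}\Big(3r_b\Big(1+\frac{\ell_b}{U_b}\Big)+\gamma\Big)\le D .$$

**Proof.** Consider a cluster $C$ from Lemma 8. Put $\rho=2r_C$ and $\sigma_i=2^{-i}s(p_C)$. Let $i_C$ be the least level $i$ at which either $\sigma_i<32\rho$ or $C$ receives more than one label. Such a level exists, because $\sigma_{2L}\le u$. Let $\zeta_C=\sigma_{i_C}$. By Lemma 9,
$$\mathbb E[\zeta_C]\le32\rho+32\rho\sum_{i:\,\sigma_i\ge32\rho}\ln\frac{\nu(B(p_C,\sigma_i/2))}{\nu(B(p_C,\sigma_{i+4}/2))}.$$
Every measure in this sum lies between $1/t$ and $M$, so the sum telescopes to at most $4\ln(tM)=O(L)$. By Markov's inequality, with probability at least $1/2$,
$$\sum_C(r_C+\zeta_C)=O(Lku). \tag{2}$$
We assume (2) from now on.

**Case 1: $i_C\ge1$.** Here $C$ lies in a single node $X$ of level $i_C-1$. By (1), the ball $(f_C,r_C+2\zeta_C)$ contains $X$. We use it as a local ball for $C$.

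**Case 2: $i_C=0$.** Here $\zeta_C=s(p_C)$. By (1), every cell that meets $C$ has diameter at most $\zeta_C+2r_C$. So with $R_C=3r_C+\zeta_C$, the ball $(f_C,R_C)$ contains every such cell.

If $R_C\ge\Lambda$, we add this ball to $S^*$ and assign $C$ to it. By (2), this creates $O(Lku/\Lambda)=O(Lk/t^2)$ shared balls.

The other clusters of Case 2 have $u\le R_C<\Lambda$. Since $s(p_C)\le R_C<\Lambda$, each has $\nu(B(p_C,R_C))\ge M$. Classify these clusters by the least number $\varrho=2^ju$ with $\varrho\ge R_C$. There are at most $2L+1$ classes.

In each class, choose a maximal set of the clients $p_C$ that are pairwise more than $2\varrho$ apart, and call them *hubs*. The sets $B(p,\varrho)$ around the hubs are disjoint and have measure at least $M$. So a class has at most $8k/M$ hubs.

Attach each cluster $C$ of the class to a hub within distance $2\varrho$ of $p_C$. Then $f_C$ is within distance $3\varrho$ of that hub. For each hub, let $f$ have the largest capacity among the facilities $f_C$ of its attached clusters. The ball $(f,7\varrho)$ contains the ball $(f_C,R_C)$ of every attached cluster. We add it to $S^*$ and assign these clusters to it. This creates $O(Lk/t^2)$ more shared balls.

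Every cluster $C$ of Case 2 is now assigned to a shared ball $b$ with $U_b\ge|C|$ and $r_b\le14R_C$. It adds at most 1 to $\ell_b/U_b$, which proves the first inequality. In the second, the terms involving radii total $O(Lku)$ by (2). The remaining terms total $\gamma|S^*|=O(L^2ku/t)=O(Lku)$. ◀

By shrinking radii, we may assume that each ball of $S^*$ has the form $(f,d(f,p))$ for a client $p$.

### Algorithm

For a node $X$ and integers $0\le m\le n$ and $0\le z\le|X|$, define $T_X(m,z)$ as follows. It is the least total radius of at most $m$ local balls, for $X$ and its descendants, that serve all but at most $z$ clients of $X$.

These tables can be computed bottom-up in polynomial time. First combine the tables of the children by a knapsack recurrence, obtaining $T'_X$. At a node of level $2L$, let $T'_X(m,z)$ be 0 if $z=|X|$, and $\infty$ otherwise. A local ball for $X$ can take any unserved clients of $X$. So $T_X(0,z)=T'_X(0,z)$, and for $m\ge1$,
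$$T_X(m,z)=\min\Big\{T'_X(m,z),\ \min_{f\in F}\Big[T_X\big(m-1,\min(|X|,z+U_f)\big)+\max_{q\in X}d(f,q)\Big]\Big\}.$$

A *scheme* consists of a set $S$ of *open* balls and a pair $(m_Q,z_Q)$ for each cell $Q$. If $z_Q>0$, it also names a ball $b\in S$ with $Q\subseteq3b$. Define
$$\operatorname{size}(Q)=m_Q+\frac{z_Q}{U_b},\qquad \operatorname{cost}(Q)=T_Q(m_Q,z_Q)+\frac{3r_bz_Q}{U_b},$$
where the fractions are omitted if $z_Q=0$. The size of the scheme is $\sum_Q\operatorname{size}(Q)$. Its cost is $\sum_Q\operatorname{cost}(Q)+\sum_{b\in S}(3r_b+\gamma)$.

To *realize* a scheme, take its local balls. For each $b\in S$ that receives $\ell$ clients in total, also take $\lceil\ell/U_b\rceil$ copies of $3b$. These balls serve $P$, and their total radius is at most the cost of the scheme. Since $|S|\le\operatorname{cost}/\gamma$, their number is at most
$$\operatorname{size}+\operatorname{cost}/\gamma . \tag{3}$$

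In the next two lemmas, we assume that the event of Lemma 10 holds.

▶ **Lemma 11.** *For any $\lambda\ge u$, we can compute in polynomial time a scheme with $\operatorname{cost}+\lambda\cdot\operatorname{size}\le D+\lambda k$. In this scheme, every open ball has $3r_b+\gamma\le D$, and every cell has size at most $3t^4$.*

**Proof.** For a cell $Q$ and a price $\kappa\ge0$, let
$$\varphi_Q(\kappa)=\min_{m,z}\big[T_Q(m,z)+\lambda m+\kappa z\big].$$

We first bound this function. Let $g$ have the largest capacity among the centers of the rough balls $a(q)$, $q\in Q$. Then $|Q|\le U_g\,\nu(Q)\le U_gM$, and $Q$ lies within distance $3tu+\Lambda\le2\Lambda$ of $g$. So at most $M$ local balls at $g$ serve all of $Q$, and
$$\varphi_Q(\kappa)\le M(\lambda+2\Lambda)\le3t^4\lambda\quad\text{for all }\kappa. \tag{4}$$

The function $\varphi_Q$ is concave and piecewise linear, with $\varphi_Q(0)=0$. Its slopes are integers between 0 and $|Q|$, and it is eventually constant by (4). We can therefore compute penalties $\pi_{Q,i}\ge0$ with
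$$\varphi_Q(\kappa)=\sum_{i=1}^{|Q|}\min(\pi_{Q,i},\kappa).$$
Here $\pi_{Q,i}$ is the point where the slope drops below $i$. We write $\varphi_Q(\infty)$ for the final value, which is attained with $z=0$.

For each cell $Q$, create $|Q|$ demands equal to the set $Q$, with these penalties. Apply Lemma 1 to all balls $(f,d(f,p))$ with $3r_b+\gamma\le D$, using
$$o_b=3r_b+\gamma,\qquad\kappa_b=(3r_b+\lambda)/U_b .$$
This family includes $S^*$.

Let $\kappa^*_Q$ be the least price of a ball of $S^*$ that contains $Q$, or $\infty$ if there is none. Open $S^*$, and let each demand choose the cheaper of its penalty and this price. This gives $x,y,z$ of value $\sum_{b\in S^*}o_b+\sum_Q\varphi_Q(\kappa_Q^*)$. In the assignment of Lemma 10, each client of $Q$ that goes to a shared ball goes to one of price at least $\kappa^*_Q$. So this value is at most $D+\lambda k$.

Lemma 1 now returns a set $S$ with $\sum_{b\in S}o_b+\sum_Q\varphi_Q(\kappa_Q)\le D+\lambda k$. Here $\kappa_Q$ is the least price of a ball $b\in S$ with $Q\subseteq3b$, or $\infty$ if there is none. Give each cell that ball and a pair $(m,z)$ attaining $\varphi_Q(\kappa_Q)$. Then $\operatorname{cost}(Q)+\lambda\operatorname{size}(Q)=\varphi_Q(\kappa_Q)$. This proves the first claim, and (4) bounds the size of each cell. ◀

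▶ **Lemma 12.** *If $k\ge3t^5$, we can compute in polynomial time a scheme of size at most $k+2k/t$ and cost at most $4D$.*

**Proof.** Compute the schemes of Lemma 11 for $\lambda=2^jD/k$, where $j=0,\dots,L$. In all of them, every cell has size at most $k/t$. Let $k'=k+k/t$. The first scheme has cost at most $2D$, and the last has size at most $k'$. If the first has size at most $k'$, we return it.

Otherwise, two consecutive schemes, for $\lambda$ and $2\lambda$, have $\operatorname{size}_1>k'\ge\operatorname{size}_2$. They satisfy
$$\operatorname{cost}_1+\lambda\operatorname{size}_1\le D+\lambda k,\qquad \tfrac12\operatorname{cost}_2+\lambda\operatorname{size}_2\le D+\lambda k .$$
The first inequality gives $\operatorname{cost}_1\le D$. Choose $\theta\in(0,1]$ with $(1-\theta)\operatorname{size}_1+\theta\operatorname{size}_2=k'$. Averaging the two inequalities with these weights gives $\theta\operatorname{cost}_2\le2D$.

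We will use a fact about fractional knapsack. Suppose some items have nonnegative costs of total $W$, and savings of either sign with total $G>0$. Take the items of positive saving in increasing order of cost per saving, until the saving is exactly $\theta G$. Only the last item is taken partially, to some extent $\theta'\in(0,1]$. The cost taken is at most $\theta W$, because this greedy choice is optimal and taking a $\theta$ fraction of every item is feasible.

Group the cells into *stars* according to the second scheme. The cells that use the same open ball form one star, and every other cell is a star by itself. A cell has cost $\operatorname{cost}_2(Q)$ and saving $\operatorname{size}_1(Q)-\operatorname{size}_2(Q)$. A star has the total cost and total saving of its cells, with $3r_b+\gamma$ added to the cost if it has a ball $b$.

Apply the fact to the stars with fraction $\theta$. Then apply it to the cells of the last star with fraction $\theta'$. Starting from the first scheme, switch the following cells to their choices in the second scheme, opening the balls they need:

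- all cells of the stars taken before the last star;
- all cells of the last star taken before its last cell.

The cost rises by at most $\theta\operatorname{cost}_2$, plus at most $D$ for the ball of the last star. It is therefore at most $4D$. The size would be exactly $k'$ if the last cell were also switched fractionally. That cell has saving at most $k/t$, so the size is at most $k'+k/t$. ◀

**Algorithm 2** SoftSoR$(u,\epsilon)$.

1. Let $t_0=\lceil(4c_0+6)/\epsilon\rceil$. If $k\ge3t_0^5$, set $t=t_0$. Otherwise, set $t=(c_0+4)k$.
2. Compute the rough solution, and set aside its balls of radius more than $3tu$.
3. Sample the nodes and compute their tables.
4. If $k\ge3t_0^5$, realize the scheme of Lemma 12.
5. Otherwise, minimize $\sum_QT_Q(m_Q,0)$ subject to $\sum_Qm_Q\le k$ by a knapsack recurrence, and take the corresponding local balls.
6. Return these balls together with the set-aside balls.

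▶ **Theorem 13.** *For arbitrary soft capacities and any $\epsilon\in(0,1]$, a randomized algorithm returns, with high probability, at most $(1+\epsilon)k$ balls that serve all clients and have total radius $O(\log(2/\epsilon))\cdot\mathrm{OPT}$. Its running time is bounded by a polynomial that does not depend on $\epsilon$.*

**Proof.** Suppose $u$ is correct and the event of Lemma 10 holds. The set-aside balls cost at most $12ku$.

First suppose $k\ge3t_0^5$. By (3) and Lemma 12, the number of balls is at most
$$k+\frac{2k}t+\frac{4D}\gamma+\frac{4k}t\ =\ k+\frac{(4c_0+6)k}t\ \le\ (1+\epsilon)k .$$
Their total radius is at most $4D+12ku=O(\log t_0)\cdot\mathrm{OPT}$.

Now suppose $k<3t_0^5$. Then $4k/t<1$, so no ball is set aside. Also $\gamma>D$, so the set $S^*$ in Lemma 10 is empty. Step 5 therefore finds at most $k$ balls of total radius at most $D=O(\log(2k))\cdot\mathrm{OPT}$. This is again $O(\log t_0)\cdot\mathrm{OPT}$.

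In both cases $t=O(k)$, and every step takes polynomial time. For each candidate $u$, we repeat the algorithm $O(\log n)$ times. We return the cheapest output that serves all clients with at most $(1+\epsilon)k$ balls. ◀

▶ **Corollary 14.** *Theorem 13 also holds for the uniform problem, with distinct centers. In both models, taking $\epsilon=1/(k+1)$ gives an $O(\log(2k))$-approximation with at most $k$ balls.*

**Proof.** The optimum for soft capacities is at most the optimum for hard capacities. Given a soft solution to the uniform problem, re-center each nonempty ball at a client assigned to it, and double its radius. The new centers are distinct, and the capacities are unchanged. ◀

## 4 Conclusion

With $\epsilon k$ extra balls, capacitated sum of radii clustering has polynomial-time constant approximations that violate no capacity. For arbitrary hard capacities, our solution may repeat centers $\epsilon k$ times.

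The question of [13] remains open for solutions with only $k$ balls. Intermediate goals are a ratio independent of $\epsilon$ with $(1+\epsilon)k$ balls, and a logarithmic dependence on $1/\epsilon$ for arbitrary hard capacities.
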